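\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\WMLOKP}{\mathbf{WMLOKP}}
\newcommand{\WMLO}{\mathbf{WMLO}}
\newcommand{\PMLO}{\mathbf{PMLO}}
\newcommand{\Llin}{\mathbf{PMLO}^{\mathrm{lin}}}
\newcommand{\Lset}{\mathbf{PMLO}^{\mathrm{set}}}
\newcommand{\Lpol}{\mathbf{PMLO}^{\mathrm{pol}}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ve}[1]{\mathbf{#1}}

\begin{document}

\title{Decidable and Undecidable Markov Chains\\ for Monadic Logics of Probability and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van der Meyden and Patra showed that model checking is undecidable for two extensions of the probabilistic monadic logic of order $\PMLO$. We determine the chains on which this happens, among finite Markov chains with rational probabilities and a proposition for each state. The theory of such a chain, in $\PMLO$ or in either extension, is decidable, equivalent to true arithmetic, or $\Pi^1_1$-complete, and the cycles of the chain tell which. In particular, no extension is needed for undecidability: $\PMLO$ is undecidable on a fair coin, already for existential sentences with a single probability term. We also treat the mixed-time polynomial equations for which van der Meyden and Patra found an undecidable chain with four states. These are undecidable exactly when the minimal polynomial of the chain's sequence of distributions has a repeated nonzero root. The decidable half of this criterion uses a bound from a recent preprint of Baccetti. Independently of that bound, the smallest chain on which these equations are undecidable has three states.
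\end{abstract}

\section{Introduction}

The {\em model checking} problem is to determine whether a system meets a specification written in some logic. When the system is a Markov chain, a specification may describe how probabilities develop over time. When agents observe the chain, it may also describe what they know and how likely they consider an event to be.

An expressive language for the first purpose is the probabilistic monadic logic of order $\PMLO$ of Beauquier, Rabinovich and Slissenko \cite{BRS06}. It adds assertions $\prob(\phi(t_1,\ldots,t_k))\bowtie c$ to the weak monadic second order logic of time. Their model checking algorithm excludes a set of thresholds $c$ of small measure. The excluded cases contain the Skolem problem for linear recurrences, and decidability of the full logic was left open.

Van der Meyden and Patra \cite{MP15} extended $\PMLO$ to a logic $\WMLOKP$ with knowledge and subjective probability. Conditioning on an agent's observations led them to two intermediate logics. One allows linear combinations of probability terms together with set quantification into those terms. The other allows polynomials in probability terms. They proved both undecidable. For the second they gave a fixed chain with four states on which existentially quantified polynomial equations are already undecidable. They also remarked that the terms available in $\PMLO$ itself did not seem sufficient for such a result.

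Recent preprints establish decidability of the Skolem problem \cite{Bac26,JH26}, so one might now hope that $\PMLO$ is decidable. We show that it is not, and we locate the boundary for each of these logics chain by chain. Throughout, chains are finite and have rational probabilities, and the lower bounds assume a proposition for each state. There are three results.

First, $\PMLO$ is undecidable on every chain with a strongly connected component that contains more than one cycle. This holds already for sentences $\exists t_1\ldots t_k(\prob(\phi)=c)$, with $c$ fixed and no probability operator in $\phi$ (Theorem~\ref{thm:single}). A fair coin is such a chain.

Second, we divide all chains into five types, which can be read off from their cycles. For $\PMLO$ and each of the two extensions, the type determines whether the theory of the chain is decidable, equivalent to true arithmetic, or $\Pi^1_1$-complete (Theorem~\ref{thm:main}). The three logics have different boundaries, and chains with two states separate them. The full logic $\WMLOKP$ is decidable exactly on the chains with finitely many runs, under both the clock semantics and synchronous perfect recall.

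Third, we replace the four-state example of \cite{MP15} by an exact criterion (Theorem~\ref{thm:mixed}). Their polynomial equations are undecidable on a chain if and only if the minimal polynomial of its sequence of distributions has a repeated nonzero root. The ``only if'' direction uses a bound from the preprint \cite{Bac26}, and nothing else in the paper depends on that bound. Three states are necessary and sufficient for undecidability of these equations.

Section~\ref{sec:lang} defines the chains, the logics and the five types. Section~\ref{sec:relations} gives translations between the logics and theories of the natural numbers. The three results are proved in Section~\ref{sec:results}, and Section~\ref{sec:concl} lists some remaining questions. Earlier work is credited beside the arguments that draw on it.

\section{Probability and Time in Markov Chains}\label{sec:lang}

We use the setting of \cite{MP15}, stated directly in terms of paths.

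\subsection{Partially Observed Markov Chains}

A {\em chain} is a tuple $M=(S,PI,PT,O_1,\ldots,O_n,\pi)$. Here $S$ is a finite set of states, $PI$ is a rational initial distribution, and $PT$ is a rational stochastic matrix. The function $O_i$ gives the observation of agent $i$ at each state, and $\pi$ interprets finitely many propositions at the states. We call $M$ {\em fully labelled} if for each state $s$ some proposition $p_s$ holds at $s$ and nowhere else.

There is an {\em edge} from $s$ to $s'$ if $PT(s,s')>0$. A {\em path} is a sequence of states that starts in the support of $PI$ and follows edges. We assume that every state lies on a path. A {\em run} is an infinite path. We write $\mu$ for the usual probability measure on runs, and $[w]$ for the set of runs that begin with the finite path $w$. A {\em loop at $s$} is a nonempty word $u$ ending in $s$ such that $su$ follows edges. Its {\em weight} is the product of the transition probabilities along $su$.

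Under the {\em clock semantics}, runs $\rho$ and $\rho'$ are indistinguishable to agent $i$ at time $m$ if $O_i(\rho(m))=O_i(\rho'(m))$. Under {\em synchronous perfect recall}, the observations must agree at all times up to and including $m$.

\subsection{Probabilistic Monadic Second Order Logic}

The logic $\WMLOKP$ has time variables $t$, ranging over $\Nat$, and set variables $X$, ranging over finite subsets of $\Nat$. Its formulas $\phi$ and probability terms $P$ are given by
\begin{align*}
\phi &::= p(t)\mid X(t)\mid t<t'\mid \neg\phi\mid\phi\wedge\phi\mid\forall t\,\phi\mid\forall X\,\phi\mid K_{i,t}\,\phi\mid f(P,\ldots,P)\bowtie c,\\
P &::= \prob(\phi)\mid\prob_{i,t}(\phi),
\end{align*}
where $f$ is a rational polynomial, $c\in\Rat$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Formulas are evaluated on a run, under an assignment to the variables. The atom $p(t)$ says that $p$ holds at time $t$. The formula $K_{i,t}\,\phi$ says that $\phi$ holds on all runs indistinguishable from the present one to agent $i$ at time $t$, and $\prob_{i,t}(\phi)$ is the probability of $\phi$ conditional on those runs. The term $\prob(\phi)$ is the measure of the set of all runs satisfying $\phi$, so its value does not depend on the present run.

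We consider the following fragments. None of them contains $K_{i,t}$ or $\prob_{i,t}$.
\begin{center}
\begin{tabular}{l|l|l}
logic & comparisons & free set variables in $\prob(\phi)$\\ \hline
$\PMLO$ & $\prob(\phi)\bowtie c$ & no\\
$\Llin$ & linear & no\\
$\Lset$ & linear & yes\\
$\Lpol$ & polynomial & no
\end{tabular}
\end{center}
The last two are the extensions studied in \cite{MP15}. Our upper bounds allow nested probability operators, and our lower bounds do not use nesting. A {\em mixed-time formula}, called a mixed-time polynomial atomic probability formula in \cite{MP15}, is a sentence
\[
\exists t_1\ldots t_k\,\bigl(f(\prob(\phi_1),\ldots,\prob(\phi_m))=0\bigr)
\]
in which every $\phi_j$ has the form $p(t_i)$.

We write $\WMLO$ for the fragment without probability or knowledge. Its formulas without propositions make up WS1S, which is decidable by an effective correspondence with finite automata \cite{Buc60}. It can express fixed offsets $t'=t+k$ and residues modulo a fixed number. We use this freely when describing events.

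For a sentence $\phi$, we write $M\models\phi$ if every run satisfies $\phi$. The {\em theory} $\Th_L(M)$ is the set of sentences $\phi$ of the logic $L$ with $M\models\phi$. {\em True arithmetic}, $\TA$, is the first order theory of $(\Nat,+,\times)$. All reductions are computable many-one reductions.

\subsection{Five Types of Chain}

By a {\em component} we mean a strongly connected component containing at least one edge. It is a {\em cycle} if each of its states has exactly one successor inside it. The {\em weight} of a cycle is the product of the probabilities of its edges. A cycle {\em leaks} if its weight is less than $1$, or equivalently if some edge leaves it. The {\em rate} of a cycle of length $\ell$ and weight $\alpha$ is $\alpha^{1/\ell}$.

A chain has {\em type 4} if some component is not a cycle. If all components are cycles, it has
\begin{itemize}
\item {\em type 0} if no cycle leaks;
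\item {\em type 3} if two leaking cycles have different rates, or some path meets two leaking cycles;
\item {\em type 1} if it is not of type 0 or 3, and the weight of every leaking cycle is the reciprocal of an integer;
\item {\em type 2} otherwise.
\end{itemize}
The type is computable. Type 0 means that there are finitely many runs, and type 4 that there are uncountably many.

For example, consider a state that repeats with probability $\alpha$ and otherwise moves to an absorbing state. This chain has type 1 for $\alpha=1/2$ and type 2 for $\alpha=2/3$. The chain $M_3$ given by
\[
PI=(1,0,0),\qquad PT=\begin{pmatrix}1/2&1/2&0\\0&1/2&1/2\\0&0&1\end{pmatrix}
\]
has type 3. The {\em fair coin}, with states $0,1$ and all initial and transition probabilities $1/2$, has type 4.

\section{Relating the Logics to Arithmetic}\label{sec:relations}

We begin with upper bounds. The measure argument in the first one is standard in recursion theory; compare \cite{Sac69}.

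\begin{propn}\label{prop:upper}
If $M$ has type at most 3, then $\Th_{\WMLOKP}(M)$ reduces to $\TA$, under either semantics. For every $M$, the theories $\Th_{\Lset}(M)$ and $\Th_{\Lpol}(M)$ are in $\Pi^1_1$.
\end{propn}

\begin{proof}
Code finite sets by numbers. Call a real function $F$ of natural number arguments {\em arithmetical} if the relation $F(\bar x)>q$, for rational $q$, is arithmetical. These functions are effectively closed under rational polynomials, and their comparisons with rationals are arithmetical. We translate formulas into arithmetic by induction. Only the probability terms need attention.

If the type is at most 3, every run eventually remains in one cycle. Code the run by its prefix up to the first state in that cycle. Its probability is that of the prefix if the cycle does not leak, and $0$ otherwise. Quantification over runs, as in $K_{i,t}$ and in $M\models\phi$, becomes quantification over codes. Also, $\prob(\phi)>q$ holds just when some finite set of runs satisfying $\phi$ has total probability greater than $q$. The same applies to the numerator of $\prob_{i,t}(\phi)$, whose denominator is a computable positive rational. This proves the first claim.

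For the second, treat the run as a free second order parameter $\rho$. We show that, for an arithmetical formula $\theta(\rho,\bar x)$, the measure $\mu(\theta)$ of the runs satisfying it is an arithmetical function of $\bar x$, effectively in $\theta$. If all quantifiers are bounded, $\theta$ examines a computable initial segment of $\rho$, so $\mu(\theta)$ is a computable rational. Complementation passes from $\Sigma^0_m$ to $\Pi^0_m$ formulas. If $\theta$ is $\Pi^0_m$, then
\[
\mu(\exists y\,\theta)>q\quad\text{iff}\quad \mu(\exists y\le N\,\theta)>q\text{ for some }N,
\]
and $\exists y\le N\,\theta$ is effectively equivalent to a $\Pi^0_m$ formula. This completes the induction on $m$. Each sentence therefore translates to an arithmetical condition on $\rho$, and the statement that all runs satisfy it is $\Pi^1_1$.
\end{proof}

For chains of low type we can translate into WS1S instead. The main task is to find the sign of a series
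\[
\val(d)=\sum_{n\ge0}d_n\alpha^n
\]
with a finite automaton. The two cases of the next lemma adapt familiar arguments about expansions in an integer base \cite{BRW98} and about sparse sums \cite{Sem80}.

\begin{lemma}\label{lem:sign}
Let $\alpha\in(0,1)$ be rational and let $D,T\in\Nat$. One can construct a finite automaton that accepts some prefix of $d\in\{-D,\ldots,D\}^\Nat$ if and only if $\val(d)>0$, provided that $1/\alpha$ is an integer or $d$ has at most $T$ nonzero entries.
\end{lemma}

\begin{proof}
Put $\sigma_{-1}=0$, $\sigma_n=\sigma_{n-1}/\alpha+d_n$ and $K=D\alpha/(1-\alpha)$. Then
\[
|\alpha^{-n}\val(d)-\sigma_n|\le K .
\]
If $|\sigma_n|>K$, then $\val(d)$ has the sign of $\sigma_n$. If this never happens, then $|\val(d)|\le2K\alpha^n$ for all $n$, so $\val(d)=0$. The automaton keeps track of $\sigma_n$ until it first leaves $[-K,K]$, and accepts if it leaves upwards. We need a computable finite set containing all earlier values.

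If $1/\alpha$ is an integer, take the integers in $[-K,K]$. Otherwise put $V_0=\{0\}$ and
\[
V_{i+1}=\{(v/\alpha+a)\alpha^{-j} : v\in V_i,\ a\in\{-D,\ldots,D\},\ j\in\Nat\}\cap[-K,K].
\]
Each $V_i$ is finite and computable, since $\alpha^{-j}$ tends to infinity. After $i$ nonzero digits have been read, and before the first exit, the current value lies in $V_i$. So $V_0\cup\cdots\cup V_T$ suffices.
\end{proof}

\begin{lemma}\label{lem:period}
Let $\psi(y,t_1,\ldots,t_k)$ be a WS1S formula without free set variables. One can compute $p_0\ge1$ with the following property. For every positive multiple $p$ of $p_0$ and every $\bar t$, the truth values of $\psi(y,\bar t)$ and $\psi(y+p,\bar t)$ differ for at most $(k+1)(4p+1)$ values of $y$.
\end{lemma}

\begin{proof}
Take a deterministic automaton for $\psi$. It reads a word that is blank except for markers at $y,t_1,\ldots,t_k$, and its answer does not depend on trailing blanks. Choose $p_0$ such that $p_0$ blanks and $2p_0$ blanks induce the same map on states. Then $j$ blanks and $j+p$ blanks induce the same map whenever $j\ge p$. If $y$ is at distance more than $2p$ from each of $0,t_1,\ldots,t_k$, moving its marker $p$ places to the right therefore leaves the answer unchanged.
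\end{proof}

\begin{propn}\label{prop:dec}
Model checking is decidable, with both the chain and the sentence as input, for
\begin{enumerate}
\item $\WMLOKP$ on chains of type 0, under either semantics;
\item $\Lset$ on chains of type 1;
\item $\Llin$ on chains of type 2.
\end{enumerate}
\end{propn}

\begin{proof}
In type 0 there are finitely many runs, each ultimately periodic and of positive rational probability. For each run $\rho$ and formula $\phi$ we construct a WS1S formula $\phi^\rho$ saying that $\phi$ holds on $\rho$. Atoms, connectives and quantifiers are immediate. The set of times at which two given runs are indistinguishable to an agent is effectively ultimately periodic, under either semantics. Hence $K_{i,t}\,\phi$ becomes a finite conjunction. The value of a probability term is determined by the truth values of finitely many formulas already constructed, so a comparison becomes a finite case distinction.

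Now suppose the type is 1 or 2. Let $\ell$ be a common multiple of the lengths of the leaking cycles, and let $\alpha$ be the $\ell$th power of their common rate. Then $\alpha$ is rational, and in type 1 its reciprocal is an integer.

Consider a run that enters and leaves a leaking cycle. It is determined by its prefix up to entry, the number $m$ of transitions made in the cycle, and its suffix after exit. No path meets two leaking cycles, so there are finitely many possible prefixes and suffixes. Fixing these and $m\bmod\ell$ partitions such runs into finitely many families
\[
\rho_{j,n}=w_ju_j^nz_j\quad(n\in\Nat),\qquad \mu(\{\rho_{j,n}\})=\kappa_j\alpha^n,
\]
where $|u_j|=\ell$, the word $z_j$ is ultimately periodic, and $\kappa_j\in\Rat$. The remaining runs form a finite set $R_0$. They are ultimately periodic and have rational probabilities, possibly zero. All these data are computable.

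We construct WS1S formulas $\phi^\rho$ for $\rho\in R_0$ as before, together with formulas $\phi^j(y)$ such that $\phi^j(\ell n)$ says that $\phi$ holds on $\rho_{j,n}$. The state of $\rho_{j,n}$ at time $t$ is determined by residues of $t$ and $\ell n$ and by comparisons with fixed offsets. This handles atoms. Connectives and quantifiers commute with the translation.

Consider a comparison $\sum_i c_i\prob(\phi_i)\bowtie c$, and write $\mathbf 1(\psi)$ for the truth value of $\psi$. There are only countably many runs, so
\[
\sum_i c_i\prob(\phi_i)-c=\val(d),\qquad\text{where}\quad
d_n=\sum_{i,j}c_i\kappa_j\mathbf 1(\phi_i^j(\ell n))
\]
for $n>0$, and $d_0$ has the additional summand $\sum_i\sum_{\rho\in R_0}c_i\mu(\{\rho\})\mathbf 1(\phi_i^\rho)-c$. After multiplication by a positive integer, the $d_n$ are integers with a computable bound that is independent of the assignment. For each integer $a$, the condition $d_n=a$ is a WS1S formula in $\ell n$ and the free variables of the comparison.

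In type 1, Lemma~\ref{lem:sign} applies to $d$ and to $-d$. Acceptance of a prefix is expressible in WS1S, using finite sets to record the states of the automaton. This translates the comparison.

In type 2, the formulas $\phi_i^j$ have no free set variables. Let $p$ be a common multiple of the numbers given for them by Lemma~\ref{lem:period}. Put $e_n=d_n-d_{n-p}$, taking $d_n=0$ for $n<0$. For $n>p$, we can have $e_n\ne0$ only if some $\phi_i^j$ has different values at $\ell n$ and $\ell n-\ell p$. Thus the number of nonzero $e_n$ has a computable bound that is independent of the assignment. Since
\[
\val(e)=(1-\alpha^p)\val(d),
\]
we can apply Lemma~\ref{lem:sign} to $e$ and $-e$ instead.

Finally, $M\models\phi$ holds just when all $\phi^\rho$ hold and all $\phi^j(y)$ hold at every multiple $y$ of $\ell$. This is a sentence of WS1S.
\end{proof}

We turn to tools for lower bounds. Let $L$ be $\PMLO$ or one of its extensions above. Say that $L$ {\em defines} $R\subseteq\Nat^k$ over $M$ {\em at scale $\ell$} if it has a formula that holds at $(\ell n_1,\ldots,\ell n_k)$ just when $\bar n\in R$, whatever the run. A {\em dilation} is a function
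\[
f(n)=\lceil\gamma n+\delta\rceil\qquad\text{with real }\gamma>1,\ \delta>0 .
\]
Adding a function of this kind to monadic logic is known to cause undecidability \cite{Rob58,Tho75}. We need an interpretation of arithmetic, and obtain it by the coding of finite relations due to Elgot and Rabin \cite{ER66}.

\begin{lemma}\label{lem:dilation}
Suppose that $L$ defines the graph of a dilation $f$ over $M$ at scale $\ell$. Then there is an infinite set $B=\{b_0<b_1<\cdots\}$ such that $L$ defines $B$, $\{(b_i,b_j,b_{i+j}) : i,j\in\Nat\}$ and $\{(b_i,b_j,b_{ij}) : i,j\in\Nat\}$ at scale $\ell$. In particular, $\TA$ reduces to $\Th_L(M)$.
\end{lemma}

\begin{proof}
By restricting quantifiers to multiples of $\ell$, we can translate weak monadic formulas about $(\Nat,<,f)$ into $L$. Their set variables do not enter the formula defining $f$. So it suffices to work in $(\Nat,<,f)$.

The function $f$ is injective, satisfies $f(n)>n$, and has a range of density $1/\gamma<1$. Let $B$ be the complement of its range. Every $n$ equals $f^j(b)$ for a unique $b\in B$ and $j\ge0$, and we call $b$ the {\em root} of $n$. The root is definable. It is the element of $B$ that lies in every finite set $X$ such that $n\in X$ and $f(m)\in X$ implies $m\in X$.

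Two finite sets $X,Y$ code a relation on $B$ as follows. For each $x\in X$, take the least $y\in Y$ above $x$, if there is one, and relate the root of $x$ to the root of $y$. Each element of $B$ is the root of arbitrarily large numbers. Hence every finite binary relation on $B$ has a code: choose $x_1<y_1<x_2<y_2<\cdots$ with the required roots.

We can therefore quantify over finite partial functions on $B$. Identify $b_i$ with $i$. Zero and successor are definable from the order. Now $i+j=k$ holds just when some finite function $g$ has $g(0)=i$, $g(j)=k$ and $g(m+1)=g(m)+1$ for $m<j$. Multiplication is defined in the same way, with $g(0)=0$ and $g(m+1)=g(m)+i$.
\end{proof}

The last tool lets $\PMLO$ compare two probabilities using a single term. Complementing an event to obtain a negative coefficient is a known device for probabilistic automata. Bell \cite{Bel19} uses it and attributes it to Bertoni.

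\begin{lemma}\label{lem:minus}
Let $A$ be a $\WMLO$ sentence of probability $c$. Let $E^-,E^+$ be $\WMLO$ formulas such that, on the runs of $M$, $E^-$ implies $A$ and $E^+$ implies $\neg A$. Then
\[
\prob\bigl(E^+\vee(A\wedge\neg E^-)\bigr)=c+\prob(E^+)-\prob(E^-).
\]
\end{lemma}

\begin{proof}
The two disjuncts are incompatible, and the second has probability $c-\prob(E^-)$.
\end{proof}

\section{Classification Results}\label{sec:results}

\subsection{Background}

Theorem~11 of \cite{MP15} shows that model checking $\Lset$ is undecidable when the chain is part of the input. Theorem~12 of that paper gives one chain with four states on which mixed-time formulas are undecidable. Like the latter, two of our proofs use the undecidability of Hilbert's tenth problem: no algorithm decides whether an integer polynomial has a zero in the natural numbers \cite{Mat93}.

Work on Markov chains as transformers of distributions has concentrated on predicates of a single time. The sentences $\exists t(\prob(p(t))=c)$ express the Skolem problem \cite{AAOW15}, and decidability results for monadic properties of such predicates appear in \cite{AKKOW20,ABK24}. The lower bounds below come from comparisons that involve several times at once.

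For the decidable half of Theorem~\ref{thm:mixed} we need a result from number theory. Let $F$ be a number field of degree $d$, and let $h$ be the absolute logarithmic Weil height. For $x\in F^\times$ put
\[
R_F(x)=\frac1d\sum_{\mathrm{ord}_{\mathfrak p}(x)\ne0}\log\mathrm N\mathfrak p,
\qquad\text{and let}\quad \delta_F=\frac1d\log|\mathrm{disc}\,F| .
\]
The sum is over prime ideals, and $R_F(xy)\le2h(x)+R_F(y)$. The following is the case of an exact zero in Theorem~2.1 of the preprint \cite{Bac26}. It is derived there from an arithmetic theorem of OpenAI, and is reported to be formalized in Lean.

\begin{theorem}[\cite{Bac26}]\label{thm:bac}
There is a computable function $C:\Nat\to\Nat$ with the following property. Let $1\le s\le k$, $[F:\Rat]\le k$ and $H\ge0$. Suppose that $x_1,\ldots,x_s\in F^\times$ have sum zero, that $h(x_i)\le kH$ for all $i$, and that $h(x_i/x_j)\ge H$ for $i\ne j$. Then
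\[
H\le C(k)\Bigl(1+\delta_F+\sum_{i=1}^sR_F(x_i)\Bigr).
\]
\end{theorem}

\subsection{A Single Probability Term}\label{sec:single}

A chain of type 4 has a state $s$ with two successors in its own component. So there are loops $v_0,v_1$ at $s$ with different first states. The loops
\[
u_0=v_0v_1,\qquad u_1=v_1v_0
\]
are distinct, and have the same length $\ell$ and the same weight $\alpha<1$. Fix a path $w$ ending in $s$, and let $\kappa=\mu([w])$. For a binary word $x=x_1\cdots x_n$ put
\[
\langle x\rangle=[wu_{x_1}\cdots u_{x_n}],\qquad\text{so that}\quad\mu(\langle x\rangle)=\kappa\alpha^n .
\]
Distinct words of equal length give disjoint sets. For the fair coin, these properties hold more simply with $w$ empty, $u_0=0$, $u_1=1$, $\kappa=1$ and $\alpha=1/2$.

\begin{theorem}\label{thm:single}
For every fully labelled chain $M$ of type 4 there is a rational $c$ such that it is undecidable, given a $\WMLO$ formula $\phi(t_1,\ldots,t_k)$, whether
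\[
M\models\exists t_1\ldots t_k\,(\prob(\phi)=c).
\]
The same holds with $>$ in place of $=$. For the fair coin, one can take $c=1/2$ and require $\phi$ to be first order.
\end{theorem}

\begin{proof}
We reduce from Hilbert's tenth problem. Any integer polynomial can be written as
\[
Q(n_1,\ldots,n_k)=\sum_{j=1}^m\epsilon_j\prod_{i=1}^k\binom{n_i}{d_{ji}},\qquad\epsilon_j=\pm1,
\]
where summands may be repeated. Choose distinct binary words $e_1,\ldots,e_m$ of a common length $g\ge1$, such that $e_j$ begins with $0$ if $\epsilon_j=-1$ and with $1$ otherwise.

Call $\bar t$ {\em admissible} if $t_i=|w|+\ell(g+n_1+\cdots+n_i)$ for some $\bar n\in\Nat^k$ and all $i$. For admissible $\bar t$, let $E_j(\bar t)$ say that the run lies in some $\langle e_jy_1\cdots y_k\rangle$, where $y_i$ is a binary word of length $n_i$ with exactly $d_{ji}$ ones. For other $\bar t$ let $E_j$ be false. The times $t_i$ mark the boundaries of the segments coding the $y_i$, and the $d_{ji}$ are constants. So admissibility and the $E_j$ are expressible in $\WMLO$, and in first order logic for the fair coin. The events $E_j$ are pairwise disjoint, and for admissible $\bar t$,
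\[
\prob(E_j)=\kappa\alpha^{g+n_1+\cdots+n_k}\prod_{i=1}^k\binom{n_i}{d_{ji}} .
\]

Let $E^\pm$ be the disjunction of the $E_j$ with $\epsilon_j=\pm1$. Let $A$ define $\langle0\rangle$, and put $c=\kappa\alpha$. Take $\phi$ to say that $\bar t$ is admissible and $E^+\vee(A\wedge\neg E^-)$ holds. For inadmissible $\bar t$ we have $\prob(\phi)=0<c$. For admissible $\bar t$, Lemma~\ref{lem:minus} gives
\[
\prob(\phi)=c+\kappa\alpha^{g+n_1+\cdots+n_k}\,Q(\bar n).
\]
Thus the value $c$ is attained just when $Q$ has a zero in $\Nat^k$. For strict inequality, apply the construction to $1-Q^2$.
\end{proof}

The obstacle noted in \cite{MP15} was that $\prob(\phi)$ expands into a polynomial with only positive coefficients. Here the negative coefficients appear when the constant $c$ is subtracted. The theorem also shows that the algorithm of \cite{BRS06} cannot be extended to all thresholds.

The closest earlier reductions encode Hilbert's tenth problem in probabilistic automata on bounded languages \cite{BHH13,Bel19}. There the automaton is built from the polynomial. Here the formula does the counting, which is why any fixed chain of type 4 will serve.

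\subsection{The Monadic Logics}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a fully labelled chain. Its theories are as follows, where ``dec'' means decidable, ``$\TA$'' means many-one equivalent to true arithmetic, and the last row holds under either semantics.
\begin{center}\upshape
\begin{tabular}{l|ccccc}
type of $M$ & 0 & 1 & 2 & 3 & 4\\ \hline
$\PMLO$, $\Llin$ & dec & dec & dec & $\TA$ & $\Pi^1_1$-complete\\
$\Lset$ & dec & dec & $\TA$ & $\TA$ & $\Pi^1_1$-complete\\
$\Lpol$ & dec & $\TA$ & $\TA$ & $\TA$ & $\Pi^1_1$-complete\\
$\WMLOKP$ & dec & $\TA$ & $\TA$ & $\TA$ & $\Pi^1_1$-hard
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
We have $\PMLO\subseteq\Llin$, and both $\Lset$ and $\Lpol$ lie between $\Llin$ and $\WMLOKP$. So Propositions~\ref{prop:upper} and~\ref{prop:dec} give all the decidable entries and all the upper bounds. For the lower bounds we define a dilation in each of four cases and apply Lemma~\ref{lem:dilation}. A final step gives $\Pi^1_1$-hardness.

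Given a leaking cycle $C$, choose a path $w$ ending at a state of $C$ that has an edge to a state $z\notin C$. Let $u$ be a loop at that state, of length $\ell$ and weight $\alpha$. A run never returns to a component that it has left. Hence the events
\[
G_n=[wu^nz]\qquad(n\in\Nat)
\]
are pairwise disjoint, and $\mu(G_n)=\kappa\alpha^n$ for a rational $\kappa>0$. Let $G(t)$ be a $\WMLO$ formula saying that $t=\ell n$ and the run lies in $G_n$, for some $n$.

\medskip\noindent{\em Case 1: $\Lpol$ on types 1 and 2.}
The comparison
\[
\kappa\,\prob(G(t'))-\alpha\,\prob(G(t))^2=0
\]
holds at $t=\ell n$, $t'=\ell m$ just when $m=2n+1$. This is the graph of a dilation.

\medskip\noindent{\em Case 2: $\Lset$ on type 2.}
Choose $C$ and $u$ so that $\alpha=r/s$ in lowest terms with $r\ge2$. Let $\Lambda_n$ be the set of sums $\sum_{i=0}^nd_i\alpha^i$ with integer coefficients $|d_i|\le s^2$. We claim that the least positive element of $\Lambda_n$ is $s^{-n}$.

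Certainly $\Lambda_n\subseteq s^{-n}\Int$. If $i\ge1$ and $y\in s^{-i}\Int$, there is $d_i\in\{0,\ldots,s-1\}$ with $d_ir^i\equiv s^iy\pmod s$, and then $y-d_i\alpha^i\in s^{-(i-1)}\Int$. Starting from $y=s^{-n}$, choose $d_n,\ldots,d_1$ in this way. The remainder $d_0=s^{-n}-\sum_{i=1}^nd_i\alpha^i$ is an integer. Since
\[
0\le\sum_{i=1}^nd_i\alpha^i\le\frac{(s-1)r}{s-r}\le s^2,
\]
we have $|d_0|\le s^2$. This proves the claim.

The term $V(X)=\kappa^{-1}\prob(\exists t(X(t)\wedge G(t)))$ has the value $\sum_{\ell i\in X}\alpha^i$. So the elements of $\Lambda_n$ are exactly the values of the linear expression
\[
\sum_{j=1}^{s^2}\bigl(V(X_j)-V(Y_j)\bigr),\qquad X_j,Y_j\subseteq\{0,\ldots,\ell n\}.
\]
Also $\alpha^m=\kappa^{-1}\prob(G(\ell m))$. Hence $\Lset$ can say, at scale $\ell$, that $\alpha^m$ is at most every positive element of $\Lambda_{n+1}$. By the claim, this means
\[
m\ge\gamma(n+1),\qquad\text{where}\quad\gamma=\frac{\log s}{\log s-\log r}>1 .
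\]
The least such $m$ is a dilation of $n$.

\medskip\noindent{\em Case 3: $\PMLO$ on type 3, when two leaking cycles have different rates.}
Form families $G_m=[wu^mz]$ and $G'_n=[w'v^nz']$ for the two cycles, with $|u|=|v|=\ell$. Their probabilities are $\kappa\alpha^m$ and $\kappa'\beta^n$, and we may assume $\beta<\alpha<1$.

Append enough copies of $u$ to $w$, and of $v$ to $w'$, that at some fixed time all runs of the first family are in the first cycle and all runs of the second family are in the second. The families are then disjoint. By appending further copies of $v$ we also arrange that $\kappa'<\kappa$.

The event $A=\bigcup_mG_m$ is $\WMLO$ definable and has the rational probability $\kappa/(1-\alpha)$. By Lemma~\ref{lem:minus}, with $E^-=G_m$ and $E^+=G'_n$, the logic $\PMLO$ defines the relation $\kappa\alpha^m\le\kappa'\beta^n$ at scale $\ell$. This relation is
\[
m\ge\frac{\log\beta}{\log\alpha}\,n+\frac{\log(\kappa'/\kappa)}{\log\alpha}.
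\]
The slope exceeds $1$ and the constant term is positive. So the least such $m$ is a dilation of $n$.

\medskip\noindent{\em Case 4: $\PMLO$ on the remaining chains of type 3, and on type 4.}
We first find pairwise disjoint events
\[
G_{a,b}=[wu^axv^bz]\quad(a,b\in\Nat),\qquad\mu(G_{a,b})=\kappa\alpha^{a+b},
\]
with $|u|=|v|=\ell$ and with rationals $\kappa>0$ and $0<\alpha<1$. In type 3, some path meets two leaking cycles $C$ and $C'$ of equal rate, in that order. Let $w$ end in $C$, and let $x$ continue to a state of $C'$ with an edge to some $z\notin C'$. Let $u,v$ be loops of equal length at the last states of $w$ and $x$. They have equal weight, and the numbers of steps spent in $C$ and $C'$ determine $a$ and $b$. In type 4, take $G_{a,b}=[wu_0^au_1u_0^bu_1]$, with $w,u_0,u_1$ as in Section~\ref{sec:single}.

Let $A$ be the union of the $G_{a,b}$ with $3\mid a$. Its probability is the rational number $\kappa/((1-\alpha^3)(1-\alpha))$. Given $m$ and $n$, put $N=3\max(m,n)+1$ and
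\begin{align*}
E^-&=\bigcup\{G_{a,b} : a+b=N,\ a<3m,\ 3\mid a\},\\
E^+&=\bigcup\{G_{a,b} : a+b=N,\ a\le3n+1,\ 3\nmid a\}.
\end{align*}
Membership in $G_{a,b}$ is a $\WMLO$ property of the times $\ell a$ and $\ell(a+b)$. The side conditions compare these times with $3\ell m$ and $3\ell n$, up to fixed offsets, and test a residue. So $A$ is $\WMLO$ definable, and $E^\pm$ are $\WMLO$ definable from $3\ell m$ and $3\ell n$. Counting gives
\[
\prob(E^-)=m\kappa\alpha^N,\qquad\prob(E^+)=(2n+1)\kappa\alpha^N .
\]
By Lemma~\ref{lem:minus}, the logic $\PMLO$ defines $m=2n+1$ at scale $3\ell$.

\medskip\noindent{\em Hardness for $\Pi^1_1$ in type 4.}
The true sentences $\forall Z\,\theta(Z)$, where $Z$ ranges over all subsets of $\Nat$ and $\theta$ is arithmetical, form a $\Pi^1_1$-complete set \cite{Rog67}. Translate $\theta$ into a $\PMLO$ sentence $\theta^*$ using Case 4 and Lemma~\ref{lem:dilation}, so that the number $i$ is represented by the time $3\ell b_i$. Translate $Z(i)$ by the statement that the word $u_1$ occurs in the run starting at time $|w|+3\ell b_i$. Every run then determines a set $Z$. Every set is determined by some run, since $wu_{j_0}u_{j_1}\cdots$ is a run for every binary sequence $j_0j_1\cdots$. Therefore $M\models\theta^*$ if and only if $\forall Z\,\theta(Z)$.
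\end{proof}

The theorem shows what each restriction in $\PMLO$ achieves. Allowing linear combinations alone changes no entry of the table. The other restrictions matter only in types 1 and 2. On the two-state chain that stays in its initial state with probability $2/3$ and is otherwise absorbed, $\PMLO$ is decidable and $\Lset$ is not. With probability $1/2$ instead, $\Lset$ is decidable and $\Lpol$ is not.

\subsection{Mixed-Time Polynomial Formulas}

Write $A$ for the matrix $PT$, and $\ve v_t=\ve v_0A^t$ for the distribution at time $t$, as a row vector. Let $m_M$ be the monic polynomial of least degree with $\ve v_0\,m_M(A)=0$. It is computable, and it is the same over every field containing $\Rat$.

Call a vanishing sum {\em minimal} if no nonempty proper subsum vanishes. Minimal vanishing sums of a given length in a finitely generated subgroup of a number field's multiplicative group are finite in number up to scaling \cite{Eve84}. We need an effective form of this fact. It follows from Theorem~\ref{thm:bac} by grouping together terms whose ratios have small height.

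\begin{lemma}\label{lem:units}
Given a number field $F$, finitely many generators of a subgroup $\Gamma\subseteq F^\times$, and $m\ge2$, one can compute a finite set containing all ratios $x_i/x_j$ in all minimal vanishing sums $x_1+\cdots+x_m$ of elements of $\Gamma$.
\end{lemma}

\begin{proof}
The elements of $F$ of bounded height can be listed, so it suffices to bound $H_0=\max_{i,j}h(x_i/x_j)$. Assume $H_0>0$, and divide by $x_1$, so that $h(x_i)\le H_0$. Only primes occurring in the generators contribute to $R_F$ on $\Gamma$, so we can compute a bound $R$ for $R_F$ on $\Gamma$. We may assume $C(k)\ge1$ for all $k$. Put
\[
K_0=\max(m,[F:\Rat]),\qquad K_{r+1}=16m^2K_rC(4K_r),\qquad\eta_r=H_0/K_r .
\]
For some $r<m^2$, none of the heights $h(x_i/x_j)$ lies in $[\eta_{r+1},\eta_r)$. If $\eta_{r+1}<1$, then $H_0<K_{m^2}$ and we are done. So suppose $\eta_{r+1}\ge1$, and write $H=\eta_r/2$ and $C'=C(4K_r)$.

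Since $2\eta_{r+1}\le\eta_r$, the condition $h(x_i/x_j)<\eta_{r+1}$ is an equivalence relation on the indices. It has at least two classes, because $H_0\ge\eta_r$. By minimality, the sum $y$ over any one class is nonzero. Write $y=\xi x_i$ with $i$ in that class. Then
\[
h(\xi)\le m\eta_{r+1}+\log m\le2m\eta_{r+1}=\frac{H}{4mC'} .
\]
For the sums $y,y'$ over different classes it follows that
\[
h(y)\le4K_rH,\qquad h(y/y')\ge H,\qquad R_F(y)\le R+\frac{H}{2mC'} .
\]
The class sums add up to zero, so Theorem~\ref{thm:bac} with $k=4K_r$ gives
\[
H\le C'(1+\delta_F+mR)+H/2 .
\]
Hence $H_0=2K_rH\le4K_rC(4K_r)(1+\delta_F+mR)$. Taking the maximum over $r<m^2$ gives a computable bound.
\end{proof}

\begin{theorem}\label{thm:mixed}
Consider the problem of deciding whether $M\models\psi$ for a given mixed-time formula $\psi$.
\begin{enumerate}
\item If $M$ is fully labelled and $m_M$ has a repeated nonzero root, the problem is undecidable.
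\item If $m_M$ has no repeated nonzero root, the problem is decidable, uniformly in $M$.
\item The problem is undecidable for the fully labelled three-state chain $M_3$, and decidable for every chain with at most two states.
\end{enumerate}
Part 2 uses Theorem~\ref{thm:bac}. Parts 1 and 3 do not.
\end{theorem}

\begin{proof}
For part 1, write $m_M=(X-\lambda)^2g$ over $F=\Rat(\lambda)$, with $\lambda\ne0$. Put $\ve a=\ve v_0\,g(A)$ and $\ve b=\ve a(A-\lambda I)$. Then $\ve b\ne0$ by minimality of $m_M$, while $\ve b(A-\lambda I)=0$. So $\ve a$ and $\ve b$ are linearly independent, and
\[
\ve v_t\,g(A)=\ve aA^t=\lambda^t\ve a+t\lambda^{t-1}\ve b .
\]
Hence there are linear forms $\xi,\eta$ over $F$ with $\xi(\ve v_t)=\lambda^t$ and $\eta(\ve v_t)=t\lambda^t$ for all $t$.

We now homogenize, as in \cite{MP15}. If $Q$ is an integer polynomial of degree $d_i$ in its $i$th variable, then
\[
\prod_{i=1}^k\xi(\ve v_{t_i})^{d_i}\cdot
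Q\Bigl(\frac{\eta(\ve v_{t_1})}{\xi(\ve v_{t_1})},\ldots,\frac{\eta(\ve v_{t_k})}{\xi(\ve v_{t_k})}\Bigr)
\]
is a polynomial over $F$ in the terms $\prob(p_s(t_i))$. Its value is $\lambda^{\sum_id_it_i}Q(\bar t)$. Expand its coefficients in a basis of $F$ over $\Rat$, and let $f$ be the sum of the squares of the resulting rational polynomials. The probability terms have rational values, so $f$ vanishes at them just when $Q(\bar t)=0$. This reduces Hilbert's tenth problem to the problem for $M$.

For part 2, let $e$ be the multiplicity of the root $0$ of $m_M$, and let $F$ be the splitting field. For $t\ge e$, every term $\prob(p(t))$ is a computable $F$-linear combination of the powers $\lambda^t$ of the nonzero roots. Split into cases by either fixing each $t_i$ at a value below $e$ or substituting $t_i=e+n_i$. In each case we must decide whether an equation
\begin{equation}\label{eq:exp}
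x_1(\bar n)+\cdots+x_m(\bar n)=0,\qquad x_j(\bar n)=c_j\prod_i\beta_{ji}^{\,n_i},\quad c_j,\beta_{ji}\in F^\times,
\end{equation}
has a solution in natural numbers. The empty sum always vanishes, so assume $m\ge1$.

At a solution, the sum splits into minimal vanishing subsums. Apply Lemma~\ref{lem:units} to the group generated by the $c_j$ and $\beta_{ji}$, for each length from $2$ to $m$. This gives a finite set $W$ containing all ratios within those subsums. Enumerate the partitions of $\{1,\ldots,m\}$ into blocks, with a representative $j^*$ for the block of each $j$. Enumerate also the choices of $\omega_j\in W$ that sum to zero on each block. Equation~\eqref{eq:exp} is solvable just when, for one of these choices, the system
\[
x_j(\bar n)=\omega_j\,x_{j^*}(\bar n)\qquad(j=1,\ldots,m)
\]
is solvable. A basis for the lattice of multiplicative relations among finitely many given nonzero algebraic numbers is computable \cite{Mas88}. Each such system is therefore effectively a Presburger condition on $\bar n$, and its solvability is decidable.

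For part 3, the first two coordinates of $\ve v_t$ in $M_3$ are $2^{-t}$ and $t2^{-t}$. So $1/2$ is a repeated root of $m_{M_3}$, and part 1 applies.

Suppose finally that $M$ has at most two states. Then $1$ is a root of $m_M$, and it is simple because $\ve v_t$ is bounded. Any other root $\lambda$ is simple and rational, with $|\lambda|\le1$. The algorithm of part 2 applies once we supply the set $W$. If there is no other root, or $\lambda\in\{0,-1\}$, all ratios have the form $\pm c_i/c_j$. Otherwise, after scaling, the $c_j$ are integers and every term has the form $c_j\lambda^{a_j}$ with $a_j\in\Nat$. Let $s$ be the denominator of $\lambda$. Renumber the terms of a minimal vanishing subsum so that $a_1\le a_2\le\cdots$. A proper initial sum of $i$ terms is nonzero, so its absolute value is at least $|\lambda|^{a_1}s^{-(a_i-a_1)}$. It is cancelled by the remaining terms, whence
\[
s^{-(a_i-a_1)}\le|\lambda|^{a_{i+1}-a_1}\sum_j|c_j| .
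\]
By induction this gives computable bounds on all the differences $a_i-a_1$, and so a suitable finite set $W$.
\end{proof}

Full labelling cannot be dropped from part 1. Give $M_3$ a single proposition, true at its second state. Its probabilities $t2^{-t}$ converge to $0$, which is also the value at $t=0$, so they form a compact set. If a polynomial $f$ has no zero at these values, then $|f|$ has a positive minimum on them. This is eventually certified by evaluating $f$ at all times up to some $T$ and bounding the error made in replacing later values by $0$. Running that test alongside a search for a zero decides mixed-time formulas for this chain.

\section{Conclusion}\label{sec:concl}

For fully labelled chains, Theorem~\ref{thm:main} determines where $\PMLO$ and the monadic logics of \cite{MP15} are decidable. The logic $\PMLO$ is decidable exactly when every component is a cycle, no path meets two leaking cycles, and all leaking cycles have the same rate. Mixed-time formulas have a different boundary, since they see only the sequence of distributions. On the fair coin that sequence is constant, although the $\PMLO$ theory is $\Pi^1_1$-complete.

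We have not classified chains in which the propositions hide part of the state. Our decidability results and upper bounds still hold for them, but the last example shows that lower bounds can fail. Nor have we classified the propositional temporal-epistemic logics of \cite{MP15}, where the observation functions must also be taken into account.

\begin{thebibliography}{99}

\bibitem{ABK24} R. Aghamov, C. Baier, T. Karimov, J. Nieuwveld, J. Ouaknine, J. Piribauer and M. Vahanwala. Model checking Markov chains as distribution transformers. arXiv:2406.15087, 2024.

\bibitem{AAOW15} S. Akshay, T. Antonopoulos, J. Ouaknine and J. Worrell. Reachability problems for Markov chains. {\em Information Processing Letters} 115(2), 2015.

\bibitem{AKKOW20} S. Almagor, T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell. Deciding $\omega$-regular properties on linear recurrence sequences. arXiv:2010.14432, 2020.

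\bibitem{Bac26} F. Baccetti. The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319, 2026.

\bibitem{BRS06} D. Beauquier, A. Rabinovich and A. Slissenko. A logic of probability with decidable model checking. {\em Journal of Logic and Computation} 16(4), 2006.

\bibitem{Bel19} P. C. Bell. Polynomially ambiguous probabilistic automata on restricted languages. arXiv:1902.09407, 2019.

\bibitem{BHH13} P. C. Bell, V. Halava and M. Hirvensalo. Decision problems for probabilistic finite automata on bounded languages. {\em Fundamenta Informaticae} 123(1), 2013.

\bibitem{BRW98} B. Boigelot, S. Rassart and P. Wolper. On the expressiveness of real and integer arithmetic automata. In {\em Proc.\ ICALP}, 1998.

\bibitem{Buc60} J. R. B\"uchi. Weak second-order arithmetic and finite automata. {\em Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 6, 1960.

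\bibitem{ER66} C. C. Elgot and M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. {\em Journal of Symbolic Logic} 31(2), 1966.

\bibitem{Eve84} J.-H. Evertse. On sums of $S$-units and linear recurrences. {\em Compositio Mathematica} 53, 1984.

\bibitem{JH26} W. Jian and K. He. Decidability of the Skolem problem for integer linear recurrence sequences. arXiv:2612.20482, 2026.

\bibitem{Mas88} D. W. Masser. Linear relations on algebraic groups. In {\em New Advances in Transcendence Theory}. Cambridge University Press, 1988.

\bibitem{Mat93} Yu. V. Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MP15} R. van der Meyden and M. K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015. Extended abstract in {\em Proc.\ TARK}, 2015.

\bibitem{Rob58} R. M. Robinson. Restricted set-theoretical definitions in arithmetic. {\em Proceedings of the American Mathematical Society} 9, 1958.

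\bibitem{Rog67} H. Rogers. {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{Sac69} G. E. Sacks. Measure-theoretic uniformity in recursion theory and set theory. {\em Transactions of the American Mathematical Society} 142, 1969.

\bibitem{Sem80} A. L. Sem\"enov. On certain extensions of the arithmetic of addition of natural numbers. {\em Mathematics of the USSR-Izvestiya} 15, 1980.

\bibitem{Tho75} W. Thomas. A note on undecidable extensions of monadic second order successor arithmetic. {\em Archiv f\"ur mathematische Logik und Grundlagenforschung} 17, 1975.

\end{thebibliography}

\end{document}
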